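# Finite Horizon Impulse Control of Stochastic Functional Differential Equations with Non-Expansive Impulses and Unbounded Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon impulse control of path-dependent equations driven by a square integrable semimartingale with a bounded, continuous variation clock. The coefficients are functional Lipschitz and insensitive to changes of the path on short intervals. Impulses come from a compact set, act through a non-expansive map, and are finite in expected number. No bound on the state or the reward is assumed uniformly over controls.

For Lipschitz rewards and bounded, continuous, state-independent costs of any sign, an optimal control exists if and only if the value is finite and has a finite right derivative with respect to the fixed cost. A finite value is therefore attained, except possibly at one critical fixed cost. We extend the criterion to semicontinuous, state-dependent data dominated by such a problem with finite value. Counterexamples show that non-expansiveness, the domination and continuity of the clock cannot simply be dropped.

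## 1 Introduction

An impulse control $\nu$ consists of stopping times $\tau_1\le\tau_2\le\dots$ and impulses $\xi_1,\xi_2,\dots$. Between these times the state solves a stochastic functional differential equation (SFDE)

$$dX_t=F(t,X)\,dZ_t ,$$

where $F(t,X)$ may depend on the whole past of $X$. The $i$-th impulse moves the state from its current position $x_i$ to $\Gamma(\tau_i,x_i,\xi_i)$. With $N$ the number of impulses up to the horizon $T$, the controller maximises

$$J_\kappa(\nu)=\mathbb E\Big[\int_0^Tf(t,X_t)\,dt+g(X_T)-\sum_{i\le N}\big(\kappa+\ell(\tau_i,x_i,\xi_i)\big)\Big].$$

We display the fixed cost $\kappa$ separately and write $V(\kappa)$ for the supremum.

Already for $\Gamma=x+u$ and Lipschitz rewards, the gain from $N$ impulses can be of the same order as their cost. The value may then be infinite. Even when it is finite, the payoffs of different controls need not be uniformly integrable. Two questions arise.

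- When is a finite value attained?
- When can an optimal control be read off from Bellman's principle?

### 1.1 A short account of earlier work

For Markovian dynamics, Bellman's principle takes the form of a quasi-variational inequality [2]. Belak, Christensen and Seifried [1] construct optimal controls in that setting under a comparison principle.

Without the Markov property one uses interconnected Snell envelopes. Djehiche, Hamadène and Popier [4] did so for switching problems, and Martyr [10] allowed signed switching costs. Djehiche, Hamadène and Hdhiri [3] treated impulses added to an uncontrolled process.

Our starting point is the theorem of Jönsson and Perninge [6]. They prove existence of a verification family and of an optimal control for Brownian SFDEs. They take $f$ and $\ell$ Lipschitz, the cost bounded away from zero, and $\Gamma$ non-expansive with

$$|\Gamma(x,u)|\le C\vee|x|. \tag{1}$$

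Condition (1) bounds the moments of the state uniformly over all controls. It excludes $\Gamma=x+u$.

Perninge [13] extended the theory to Lévy noise, infinite horizon and partial information given by a quasi-left-continuous filtration. He also treated robust problems [14, 15]. These works keep a uniform bound. The reward is bounded in $L^2$ over all controls in [13], the value processes are in [14], and the data are bounded in [15].

### 1.2 Contribution and method

We remove (1), and we do not replace it by another uniform bound. The remaining conditions on the dynamics are Assumptions 1 below. They allow jumps in the noise and partial information. Admissible controls are those with $\mathbb EN<\infty$.

Suppose first that $f,g$ are Lipschitz and that $\ell$ is bounded, continuous and independent of the state. Corollary 6.2 states that, for every real $\kappa$,

$$\text{an optimal control exists}\iff V(\kappa)<\infty\ \text{ and }\ V'(\kappa+)>-\infty .$$

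Thus there is a critical cost $\kappa_c$. Below it the value is infinite. Above it the first-contact rule of a unique verification family is optimal.

More generally, the rewards may be upper semicontinuous, and the cost lower semicontinuous and state dependent, if they are dominated by a problem of the preceding kind with finite value (Assumptions 2). Theorems 4.1 and 5.1 then solve the problem for every $\kappa>0$, and Theorem 6.1 gives the criterion at $\kappa=0$. This contains the setting of [6]. We do not treat the infinite horizon or the adversary of [13–15].

Infinite derivatives at zero fixed cost were observed in particular models in [11, 12]. In our setting, they occur exactly when the limiting problem has no optimal admissible control.

The main new step is Lemma 5.2. A control that acts only on a rare event can be appended to a nearly optimal control, and the two gains almost add up. A finite value therefore forces the gain from rare events to vanish. This takes the place of uniform integrability.

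The verification scheme follows [4, 6, 13]. We index values by stopping times, as in El Karoui [5] and Kobylanski, Quenez and Rouy-Mironescu [8]. Path continuity of the value processes is then not needed, and we do not assert it.

Section 2 formulates the problem and Section 3 gives the estimates on the state. Section 4 contains the verification theorem and Section 5 constructs the family. Section 6 treats the critical cost. Applications and counterexamples are in Section 7.

## 2 Formulation, assumptions and tools

Let $(\Omega,\mathcal F,\mathbb P)$ be complete, with filtrations $\mathbb G\subset\mathbb F$ on $[0,T]$ that satisfy the usual conditions. The controller observes $\mathbb G$, and we put $\mathcal G_\infty=\mathcal G_T$. Let $U$ be a non-empty compact subset of a Euclidean space. We use the following notation.

- $\mathcal T_\sigma$ is the set of $\mathbb G$-stopping times $\tau\ge\sigma$ with values in $[0,T]\cup\{\infty\}$.
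- $\mathcal I_\tau$ is the set of $\mathcal G_\tau$-measurable $U$-valued variables.
- $\mathcal D$ is the space of càdlàg paths in $\mathbb R^d$, with $\|x\|_t=\sup_{s\le t}|x_s|$ and $\|x\|=\|x\|_T$.

All data may depend on $\omega$. The letter $C$ denotes a constant that may change from line to line.

A *control* is a sequence $\nu=(\tau_i,\xi_i)_{i\ge1}$ with $\tau_i\in\mathcal T_{\tau_{i-1}}$, $\tau_0=0$, and $\xi_i\in\mathcal I_{\tau_i}$. Impulses at time $\infty$ are ignored. Simultaneous impulses and impulses at $T$ are allowed. Put $N(\nu)=\#\{i:\tau_i\le T\}$ and

$$\mathcal A=\{\nu:\mathbb EN(\nu)<\infty\},\qquad \mathcal A^k=\{\nu:N(\nu)\le k\},\qquad\mathcal A_b=\bigcup_k\mathcal A^k .$$

The empty control is $\emptyset$, and $[\nu]_l$ consists of the first $l$ impulses of $\nu$.

If $\mu$ has first impulse time $\sigma$, then $\nu\circ\mu$ consists of the impulses of $\nu$ made no later than $\sigma\wedge T$, followed by those of $\mu$. It is a control, because the number of impulses retained from $\nu$ is $\mathcal G_\sigma$-measurable.

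We set $\mathbf d(\nu,\nu')=\max_{i\le N(\nu)}(|\tau_i-\tau_i'|+|\xi_i-\xi_i'|)$ on $\{N(\nu)=N(\nu')\}$, and $\mathbf d(\nu,\nu')=1$ elsewhere.

**Assumptions 1.** There is a constant $K$ such that the following hold.

(i) $Z=M+\Lambda$, where $M$ is an $\mathbb R^q$-valued square integrable $\mathbb F$-martingale and $\Lambda$ is $\mathbb F$-adapted of finite variation, both starting at zero. The clock $A=\operatorname{tr}\langle M\rangle+\operatorname{Var}(\Lambda)$ is continuous and $A_T\le K$.

(ii) $F:[0,T]\times\Omega\times\mathcal D\to\mathbb R^{d\times q}$ is measurable, $\mathbb E\int_0^T|F(t,0)|^2dA_t<\infty$, and
$$|F(t,x)-F(t,y)|\le K\|x-y\|_t .$$
For $\mathbb F$-adapted càdlàg $X$, the process $F(\cdot,X)$ agrees $dA\,d\mathbb P$-a.e. with an $\mathbb F$-predictable process, which is used as integrand.

(iii) Almost surely, for every $r$, we have $\int_0^T|F(t,x)-F(t,y)|^2dA_t\to0$ as $h\to0$, uniformly over $x,y\in\mathcal D$ that are bounded by $r$ and agree outside an interval of length $h$.

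(iv) $\Gamma(t,x,u)$ is $\mathcal F_t$-measurable and continuous in $(t,u)$, with $|\Gamma(t,0,u)|\le K$ and
$$|\Gamma(t,x,u)-\Gamma(t,y,u)|\le|x-y| .$$

Given $x_0\in\mathbb R^d$, the state $X=X^\nu$ and the pre-impulse states $x_i$ are defined by

$$\begin{aligned}X_t&=x_0+I_t+\sum_{\tau_i\le t}\zeta_i, & I_t&=\int_0^tF(s,X)\,dZ_s,\\ x_i&=x_0+I_{\tau_i}+\sum_{l<i}\zeta_l, & \zeta_i&=\Gamma(\tau_i,x_i,\xi_i)-x_i .\end{aligned}\tag{2}$$

The payoff is

$$\Phi(\nu)=\int_0^Tf(t,X_t)\,dt+g(X_T)-\sum_{i\le N(\nu)}\ell(\tau_i,x_i,\xi_i).$$

We write $\Phi_\kappa=\Phi-\kappa N$, $J_\kappa=\mathbb E\Phi_\kappa$ and $V(\kappa)=\sup_{\mathcal A}J_\kappa$.

**Definition 2.1.** Measurable data $(\bar f,\bar g,\bar\ell)$ form a *Lipschitz triple* if

- $\bar f$ and $\bar g$ are Lipschitz in $x$, uniformly in $(t,\omega)$;
- $\int_0^T|\bar f(t,0)|dt+|\bar g(0)|$ is integrable;
- $\bar\ell=\bar\ell(t,u)$ is continuous in $(t,u)$ and bounded by a constant.

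Their payoff is denoted $\bar\Phi$, and $\bar J=\mathbb E\bar\Phi$.

**Assumptions 2.** (i) The real-valued functions $f,g,\ell$ are measurable, $f$ and $g$ are upper semicontinuous in $x$, and $\ell$ is lower semicontinuous in $(t,x,u)$. Moreover, $\Phi(\nu)$ is integrable for $\nu\in\mathcal A_b$.

(ii) There is a Lipschitz triple with $\sup_{\mathcal A}\bar J<\infty$ such that
$$f\le\bar f+\psi,\qquad g\le\bar g+\psi,\qquad\ell\ge\bar\ell .$$
Here $\psi:\mathbb R^d\to[0,\infty)$ is continuous, and the variables $\sup_t\psi(X^\nu_t)$, $\nu\in\mathcal A$, are uniformly integrable.

The main case is $\psi=0$. The function $\psi$ only serves to include faster growing rewards when uniform moment bounds are available.

**Problem 2.1.** Given $\kappa$, find $\nu^*\in\mathcal A$ with $J_\kappa(\nu^*)=V(\kappa)$.

**Remark 2.1.** The setting of [6] corresponds to $Z=(t,B)$, $F=(a,b)$, $\mathbb G=\mathbb F$ and $g=0$. The integrability of $F(\cdot,0)$ is implicit in the moment bounds of that paper, and its Lipschitz conditions (4)–(7) imply Assumptions 1(iii). Take $\kappa$ to be its positive lower bound on the cost, and let $\ell$ be the rest of the cost. The triple $(f,0,0)$ has finite value by [6, Theorem 3.1]. Impulses at $T$ and controls with $\mathbb EN=\infty$ are useless there, so the two problems coincide.

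We use four standard facts.

**(F1)** For predictable $H$, a stopping time $\rho\le T$ and $0<r\le2$, the integral $I=\int H\,dZ$ satisfies
$$\mathbb E\|I\|_\rho^r+\mathbb E\big[[I]_\rho^{r/2}\big]\le C\,\mathbb E\Big(\int_0^\rho|H|^2dA\Big)^{r/2}.$$
Here $[I]$ is the trace of the quadratic variation. See [9] for the martingale part, and use Cauchy–Schwarz for the other part.

**(F2)** For $\xi_l\in\mathcal I_\tau$, $l\ge1$, there are $\mathcal G_\tau$-measurable integers $l_1<l_2<\dots$ such that $\xi_{l_r}$ converges a.s. [7].

**(F3)** The essential supremum of an upward directed family is the limit of an increasing sequence from the family.

**(F4)** If $\phi(s,z)$ is jointly measurable and $z$ ranges over a Polish space, then $\inf_z\phi(s,z)$ is measurable for the completed $\sigma$-field in $s$. This follows from measurable projection.

## 3 Stability of the state under impulses

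Only Assumptions 1 are used in this section. The constant in the first estimate does not depend on the number of jumps.

**Lemma 3.1.** Let $\theta_1\le\theta_2\le\dots$ be $\mathbb F$-stopping times, of which a.s. finitely many are at most $T$. Let $\eta_i$ be $\mathcal F_{\theta_i}$-measurable, let $H$ be predictable with $\int_0^T|H|^2dA<\infty$ a.s., and put

$$I=\int H\,dZ,\qquad\Delta_t=I_t+\sum_{\theta_i\le t}\eta_i,\qquad y_i=I_{\theta_i}+\sum_{l<i}\eta_l,\qquad S_t=\|\Delta\|_t\vee\max_{\theta_i\le t}|y_i| .$$

Suppose that $|y_i+\eta_i|\le|y_i|+\beta_i$, and that $|H_t|\le L\|\Delta\|_t+h_t$ holds $dA\,d\mathbb P$-a.e. Here $L$ is a constant and $\beta_i,h\ge0$ are measurable. Put $\beta=\sum_{\theta_i\le T}\beta_i$. Then, for $p\in\{1,2\}$,

$$\mathbb ES_T^p\le C_{K,L}\,\Xi,\qquad\Xi:=\mathbb E\Big[\beta^p+\Big(\int_0^Th^2dA\Big)^{p/2}\Big].$$

*Proof.* Assume $\Xi<\infty$ and put $Q=\int\Delta_-^\top H\,dZ$. The $i$-th jump increases the squared norm by at most $2\beta_i|y_i|+\beta_i^2$. Itô's formula between the times $\theta_i$ gives

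$$S_t^2\le2\|Q\|_t+[I]_t+2\beta S_t+\beta^2 .$$

Hence $S_t^2\le4\|Q\|_t+2[I]_t+6\beta^2$.

Let $\rho_n=\inf\{t:S_t>n\}\wedge T$. For a stopping time $\rho\le\rho_n$, write $\Pi=\int_0^\rho|H|^2dA$. By (F1), Young's inequality and the continuity of $A$,

$$\mathbb ES_\rho^p\le C\,\mathbb E\big[S_{\rho-}^{p/2}\Pi^{p/4}+\Pi^{p/2}+\beta^p\big]\le\tfrac12\mathbb ES_{\rho-}^p+C\,\mathbb E\Big(\int_0^\rho S_{t-}^2dA_t\Big)^{p/2}+C\Xi .$$

The right side is finite because $S_{\rho-}\le n$, so its first term can be absorbed on the left.

Take $\rho=\sigma_r:=\inf\{t:A_t\ge r\delta\}\wedge\rho_n$. For $r\ge1$ we obtain

$$\mathbb ES^p_{\sigma_r}\le C\delta^{p/2}\mathbb ES^p_{\sigma_r}+CK^{p/2}\mathbb ES^p_{\sigma_{r-1}}+C\Xi .$$

Choose $\delta$ with $C\delta^{p/2}\le1/2$. Start from $S_0\le\beta$, iterate until $r\delta>K$, and let $n\to\infty$. ∎

**Theorem 3.2.** Equation (2) has a unique solution for every $\nu\in\mathcal A$, with the following properties.

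(a) On $\{\nu=\nu'\}$, the states and the pre-impulse states of $\nu$ and $\nu'$ coincide a.s.

(b) For $p\in\{1,2\}$, $\ \mathbb E\big[\|X^\nu\|^p+\max_{i\le N}|x_i|^p\big]\le C(1+\mathbb E[N(\nu)^p])$.

(c) For $\nu,\mu\in\mathcal A_b$ and $E=\{N(\mu)>0\}$,
$$\mathbb E\big[1_E\|X^{\nu\circ\mu}-X^\mu\|\big]\le C\,\mathbb E\big[1_E\|X^\nu-X^\emptyset\|\big].$$

(d) If $\nu_n,\nu_n'\in\mathcal A^k$ and $\mathbf d(\nu_n,\nu_n')\to0$ in probability, then the corresponding states satisfy
$$\int_0^T|X_t-X_t'|\,dt+|X_T-X_T'|+\max_{i\le N\wedge N'}|x_i-x_i'|\to0\quad\text{in probability.}$$

The constants in (b) and (c) do not depend on the controls.

*Proof.* By (F1), Picard iteration is a contraction on stochastic intervals over which $A$ increases by a sufficiently small constant. Finitely many such intervals cover $[0,T]$. Solving anew after each impulse gives existence and uniqueness.

(a) Let $\rho$ be the first time at which the two controls differ. Apply Lemma 3.1 with
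$$H=(F(\cdot,X)-F(\cdot,X'))1_{[0,\rho]},\qquad\theta_i=\tau_i,\qquad\eta_i=(\zeta_i-\zeta_i')1_{\{\tau_i<\rho\}} .$$
Since $\Gamma$ is non-expansive, we may take $\beta=h=0$. So the states and pre-impulse states agree before $\rho$, and the integrals $I,I'$ agree up to and including $\rho$.

(b) Apply the lemma to $X$, treating $x_0$ as an initial jump. Since $|\Gamma(t,x,u)|\le|x|+K$, we may take $\beta=|x_0|+KN$ and $h=|F(\cdot,0)|$.

(c) Let $\sigma$ be the first time of $\mu$. By the proof of (a), the states of $\nu\circ\mu$ and $\mu$ just before the first impulse of $\mu$ are $X^\nu_\sigma$ and $X^\emptyset_\sigma$. From then on they receive the same impulses.

Apply the lemma to $\Delta=(X^{\nu\circ\mu}-X^\mu)1_{[\sigma,T]}$. Only its initial jump $X_\sigma^\nu-X_\sigma^\emptyset$ can increase the norm. With $R=1_E\|X^\nu-X^\emptyset\|$, we have $\beta\le R$ and may take $h=KR$. On $E$, the difference of the states before $\sigma$ is also at most $R$.

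(d) We omit $n$. Pathwise statements refer to $\{N=N'\}$, whose probability tends to one. Call the intervals $[\tau_i\wedge\tau_i',\tau_i\vee\tau_i')\cap[0,T]$, $i\le k$, *windows*. Put $D_t=\|I-I'\|_t$ and

$$e=\max_{i\le N}\big(|I'_{\tau_i}-I'_{\tau_i'}|+|\Gamma(\tau_i,x_i',\xi_i)-\Gamma(\tau_i',x_i',\xi_i')|\big).$$

The integral of $|F(t,X')|^2dA_t$ over a window is bounded in $L^1$ by (b). It tends to zero in probability, because $A$ is continuous. Its square root therefore tends to zero in $L^1$, and (F1) controls the first term in $e$. For the second term, use (b) and the uniform continuity of $\Gamma(\omega,\cdot)$ on compact sets. Thus $e\to0$ in probability.

From (2),

$$|x_i-x_i'|\le D_{\tau_i}+e+\sum_{l<i}|\zeta_l-\zeta_l'|,\qquad|\zeta_i-\zeta_i'|\le2|x_i-x_i'|+e .$$

By induction both quantities are at most $C_k(D_{\tau_i}+e)$. Consequently the path $\tilde X_t=x_0+I_t'+\sum_{\tau_i\le t}\zeta_i'$ satisfies

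$$\|X-\tilde X\|_t\le C_k(D_t+e).$$

This path equals $X'$ outside the windows, and $\|\tilde X\|$ is bounded in probability. Changing one window at a time, Assumptions 1(iii) gives $\int_0^T|F(t,\tilde X)-F(t,X')|^2dA_t\to0$ in probability.

Now define, on all of $\Omega$,
$$h_t=\big(|F(t,X)-F(t,X')|-KC_kD_t\big)^+ .$$
The last two estimates show that $\int h^2dA\to0$ in probability. Since $h\le K(\|X\|+\|X'\|)$, the square root of this integral tends to zero in $L^1$. Lemma 3.1 for $\Delta=I-I'$ gives $\mathbb ED_T\to0$.

The claim follows, since the total length of the windows tends to zero and, on $\{N=N'\}$, none of them contains $T$. ∎

For a Lipschitz triple we have $|\bar\Phi(\nu)|\le\chi+C(\|X^\nu\|+N(\nu))$, with $\chi$ integrable and independent of $\nu$. By (b), $\bar\Phi(\nu)$ is integrable for $\nu\in\mathcal A$, and

$$|\bar J(\nu)|\le C(1+\mathbb EN(\nu)).\tag{3}$$

Under Assumptions 2, $J_\kappa(\nu)$ is therefore well defined in $[-\infty,\infty)$, and $V(\kappa)$ is finite for $\kappa\ge0$.

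## 4 The verification theorem

Assumptions 1 and 2 are in force in Sections 4 and 5.

A *history* of length $j\ge0$ is a finite control $\nu=(\tau_i,\xi_i)_{i\le j}$. A *position* is a pair $(\nu,\sigma)$ with $\sigma\in\mathcal T_{\tau_j}$. A *continuation* of this position is a control $\nu\circ\mu$ where the first time of $\mu$ belongs to $\mathcal T_\sigma$. As in [13], our values include the payoff already accumulated, since the controller may not observe it.

**Definition 4.1.** Let $Y^\nu_\sigma\in L^1(\mathcal G_\sigma)$ be given for every position, and put

$$O^\nu_\tau=\operatorname*{ess\,sup}_{\xi\in\mathcal I_\tau}Y_\tau^{\nu\circ(\tau,\xi)}.\tag{4}$$

We call $Y$ a *verification family* for the fixed cost $\kappa$ if the following hold.

(i) The essential supremum in (4) is always attained.

(ii) We have $Y^\nu_\sigma=\operatorname*{ess\,sup}_{\tau\in\mathcal T_\sigma}\mathbb E[O^\nu_\tau\mid\mathcal G_\sigma]$, and this is attained at the first contact time
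$$D^\nu_\sigma=\operatorname*{ess\,inf}\{\tau\in\mathcal T_\sigma:Y^\nu_\tau=O^\nu_\tau\text{ a.s.}\}.$$

(iii) $Y^\nu_\sigma=\mathbb E[\Phi_\kappa(\nu)\mid\mathcal G_T]$ on $\{\sigma=\infty\}$.

(iv) $\mathbb EY^\nu_\sigma\le C-c\,\mathbb EN(\nu)$ for some constants $C$ and $c>0$.

(v) For every $\nu\in\mathcal A$, the positive parts of $Y^{[\nu]_l}_{\tau_l}$, $l\ge1$, are uniformly integrable. So are the negative parts if $J_\kappa(\nu)>-\infty$.

**Theorem 4.1.** For each $\kappa$ there is at most one verification family. If it exists, then $\mathbb EY_0^\emptyset=V(\kappa)$, and Problem 2.1 is solved by the control $\nu^*$ given by $\tau_0^*=0$ and

$$\tau_j^*=D^{[\nu^*]_{j-1}}_{\tau_{j-1}^*},\qquad\xi_j^*\ \text{ a maximiser in (4) for }O^{[\nu^*]_{j-1}}_{\tau_j^*}.\tag{5}$$

*Proof.* Fix a position $(\nu,\sigma)$ of length $j$ and a continuation $\nu'=(\tau_i,\xi_i)_{i\ge1}$. Put $L_j=Y^\nu_\sigma$, and $L_l=Y^{[\nu']_l}_{\tau_l}$ for $l>j$.

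By (ii), $L$ is a supermartingale for $\mathcal G_\sigma,\mathcal G_{\tau_{j+1}},\mathcal G_{\tau_{j+2}},\dots$. If $\nu'\in\mathcal A$, then (iii) and Theorem 3.2(a) give $L_l\to\mathbb E[\Phi_\kappa(\nu')\mid\mathcal G_T]$ a.s. If also $J_\kappa(\nu')>-\infty$, then (v) gives

$$Y^\nu_\sigma\ge\mathbb E[\Phi_\kappa(\nu')\mid\mathcal G_\sigma].\tag{6}$$

Now let $\nu'$ be generated by rule (5), started from $(\nu,\sigma)$. Then $L$ is a martingale. By (iv), $\mathbb E[N(\nu')\wedge l]$ is bounded in $l$, so $\nu'\in\mathcal A$. The first part of (v) and Fatou's lemma give $J_\kappa(\nu')\ge\mathbb EL_j>-\infty$. Hence $L$ is uniformly integrable, and equality holds in (6).

Thus $Y^\nu_\sigma$ is the essential maximum of the right side of (6) over admissible continuations with finite expected payoff. This determines $Y$. The remaining assertions are the case $(\nu,\sigma)=(\emptyset,0)$. ∎

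## 5 Construction of the verification family

This section is devoted to the following theorem.

**Theorem 5.1.** Under Assumptions 1 and 2, a verification family exists for every $\kappa>0$. In particular, (5) defines an optimal control.

We first show that little can be gained by acting only on a rare event, however many impulses are used there.

**Lemma 5.2.** For $\nu,\mu\in\mathcal A_b$,

$$\big|\bar J(\nu\circ\mu)-\bar J(\nu)-\bar J(\mu)+\bar J(\emptyset)\big|\le C\sqrt{\mathbb P(N(\mu)>0)\,\big(1+\mathbb E[N(\nu)^2]\big)}.\tag{7}$$

Moreover,
$$\gamma(p):=\sup\{\bar J(\mu)-\bar J(\emptyset):\mu\in\mathcal A_b,\ \mathbb P(N(\mu)>0)\le p\}$$
tends to zero as $p\downarrow0$.

*Proof.* The variable $\bar\Phi(\nu\circ\mu)-\bar\Phi(\nu)-\bar\Phi(\mu)+\bar\Phi(\emptyset)$ vanishes outside $E=\{N(\mu)>0\}$. On $E$ the costs of $\mu$ cancel, because $\bar\ell$ does not depend on the state. What remains is bounded in absolute value by

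$$C\big(\|X^{\nu\circ\mu}-X^\mu\|+\|X^\nu-X^\emptyset\|+N(\nu)\big).$$

Theorem 3.2(b), (c) and Cauchy–Schwarz give (7).

Let $\bar V=\sup_{\mathcal A_b}\bar J<\infty$. Since $\bar J(\nu\circ\mu)\le\bar V$, inequality (7) yields
$$0\le\gamma(p)\le\bar V-\bar J(\nu)+C_\nu\sqrt p .$$
Let $p\downarrow0$, and then let $\bar J(\nu)\uparrow\bar V$. ∎

We will approximate the payoff from above by payoffs of a special form. Call $\Psi:\mathcal A\to L^1$ *regular* if
$$\Psi=a\bar\Phi-cN+R,\qquad a\ge0,\quad c>0,$$
where $R$ has the following properties.

- The family $\{R(\nu):\nu\in\mathcal A\}$ is uniformly integrable.
- $R(\nu)=R(\nu')$ a.s. on $\{\nu=\nu'\}$.
- $R(\nu_n)-R(\nu_n')\to0$ in probability for all sequences as in Theorem 3.2(d).

Regularity is preserved under sums and under addition of constants. By Theorem 3.2, a regular $\Psi$ is uniformly integrable on each $\mathcal A^k$, and

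$$\Psi(\nu_n)-\Psi(\nu_n')\to0\ \text{ in }L^1\quad\text{if }\nu_n,\nu_n'\in\mathcal A^k\text{ and }\mathbf d(\nu_n,\nu_n')\to0\text{ in probability.}\tag{8}$$

For $\nu\in\mathcal A_b$, write $\nu=[\nu]_l\circ\mu$ and $p=\mathbb P(N(\nu)>l)$. Lemma 5.2 and $(N\wedge l)^2\le l(N\wedge l)$ give

$$\mathbb E\Psi(\nu)-\mathbb E\Psi([\nu]_l)\le\gamma_\Psi(p)+C\sqrt{p\,(1+l\,\mathbb E[N(\nu)\wedge l])}.\tag{9}$$

Here $\gamma_\Psi(p)=a\gamma(p)+2\sup\{\mathbb E[1_E|R(\nu')|]:\nu'\in\mathcal A,\ \mathbb P(E)\le p\}$, which decreases to zero as $p\downarrow0$.

For a regular $\Psi$, define

$$Y^{\Psi,\nu}_\sigma=\operatorname*{ess\,sup}\big\{\mathbb E[\Psi(\nu')\mid\mathcal G_\sigma]:\nu'\in\mathcal A_b\text{ is a continuation of }(\nu,\sigma)\big\},$$

and define $O^{\Psi,\nu}_\tau$ by (4). We omit $\Psi$ from the notation when it is fixed.

Continuations can be pasted along sets in $\mathcal G_\sigma$. By Theorem 3.2(a), the families defining $Y$ and $O$ are therefore upward directed. For the same reason $Y$ and $O$ are *local*: their values at two positions of equal length agree a.s. on the event where the positions agree.

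By (F3), expectations commute with these essential suprema. Splitting off the first new impulse of a continuation, we get, for $\tau\in\mathcal T_\sigma$,

$$O^\nu_\tau\le Y^\nu_\tau,\qquad\mathbb E[Y^\nu_\tau\mid\mathcal G_\sigma]\le Y^\nu_\sigma,\qquad\mathbb EY^\nu_\sigma=\sup_{\rho\in\mathcal T_\sigma}\mathbb EO^\nu_\rho .\tag{10}$$

Since $\bar J$ is bounded above, we also have

$$\mathbb E\Psi(\nu)\le\mathbb EY^\nu_\sigma\le C-c\,\mathbb EN(\nu).\tag{11}$$

**Lemma 5.3.** Let $\Psi$ be regular.

(a) For every $j$ and $\varepsilon>0$ there is a $k$ such that each position $(\nu,\sigma)$ of length $j$ has a continuation $\nu'\in\mathcal A^k$ with $\mathbb E\Psi(\nu')\ge\mathbb EY^\nu_\sigma-\varepsilon$.

(b) For $\nu\in\mathcal A$, we have $\Psi([\nu]_l)\to\Psi(\nu)$ in $L^1$. Moreover, $Y^{[\nu]_l}_{\tau_l}-\mathbb E[\Psi(\nu)\mid\mathcal G_{\tau_l}]$ is non-negative and tends to zero in $L^1$.

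*Proof.* (a) Assume $\varepsilon\le1$ and take an $\varepsilon/2$-optimal continuation $\nu'\in\mathcal A_b$. Since $\mathbb E\Psi$ is bounded on $\mathcal A^j$, (11) gives $\mathbb EN(\nu')\le C_j$, uniformly in the position.

As $\sum_l\mathbb P(N(\nu')>l)\le C_j$, some integer $l\in(j,k]$ satisfies

$$l\,\mathbb P(N(\nu')>l)\le\varepsilon_k:=C_j\Big/\sum_{i=j+1}^k\frac1i .$$

By (9), truncation at this $l$ loses at most $\gamma_\Psi(\varepsilon_k)+C\sqrt{(1+C_j)\varepsilon_k}$. For large $k$ this is less than $\varepsilon/2$.

(b) Put $p_l=\mathbb P(N(\nu)\ge l)$. Since $N(\nu)$ is integrable, $lp_l\to0$. Hence
$$r_l:=\sqrt{p_l(1+l\,\mathbb EN(\nu))}\to0 .$$
The difference $\Psi(\nu)-\Psi([\nu]_l)$ vanishes on $\{N(\nu)\le l\}$. By Theorem 3.2(b) and Cauchy–Schwarz,
$$\mathbb E\big[1_{\{N(\nu)>l\}}|\Psi([\nu]_l)|\big]\le o(1)+Cr_l .$$
This proves the first assertion. Non-negativity follows by using $[\nu]_{l'}$ as a continuation and letting $l'\to\infty$.

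Every continuation of $([\nu]_l,\tau_l)$ has more than $l$ impulses with probability at most $p_l$. So (9) gives
$$\mathbb EY^{[\nu]_l}_{\tau_l}-\mathbb E\Psi([\nu]_l)\le\gamma_\Psi(p_l)+Cr_l\to0,$$
which completes the proof. ∎

In particular, $\sup_{\mathcal A}\mathbb E\Psi=\sup_{\mathcal A_b}\mathbb E\Psi$ for regular $\Psi$.

**Lemma 5.4.** Let $\Psi$ be regular.

(a) Let $(\nu_n,\sigma_n)$ and $(\nu_n',\sigma_n')$ be positions of a fixed length. Suppose that $\mathbf d(\nu_n,\nu_n')+|\sigma_n-\sigma_n'|\to0$ in probability, where $\infty-\infty=0$. Then $\mathbb EY^{\nu_n}_{\sigma_n}-\mathbb EY^{\nu_n'}_{\sigma_n'}\to0$. If $\sigma_n=\sigma_n'$, then $Y^{\nu_n}_{\sigma_n}-Y^{\nu_n'}_{\sigma_n}\to0$ in $L^1$.

(b) Let $(\nu,\sigma)$ be a position, and let $\sigma_n\in\mathcal T_\sigma$ converge to $\sigma$ a.s. Then $Y^\nu_{\sigma_n}\to Y^\nu_\sigma$ in $L^1$, and $\limsup_n\mathbb EO^\nu_{\sigma_n}\le\mathbb EO^\nu_\sigma$.

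*Proof.* (a) By Lemma 5.3(a), choose $\varepsilon$-optimal continuations $\nu_n\circ\mu_n$ in a fixed $\mathcal A^k$. Obtain $\mu_n'$ from $\mu_n$ by replacing each time $\theta$ with $\theta\vee\sigma_n'$. By (8),

$$e_n:=\mathbb E|\Psi(\nu_n\circ\mu_n)-\Psi(\nu_n'\circ\mu_n')|\to0 .$$

We have $\mathbb EY^{\nu_n}_{\sigma_n}-\mathbb EY^{\nu_n'}_{\sigma_n'}\le\varepsilon+e_n$. If $\sigma_n=\sigma_n'$, conditioning gives the same bound for $\mathbb E(Y^{\nu_n}_{\sigma_n}-Y^{\nu_n'}_{\sigma_n})^+$. Exchange the two positions to conclude.

(b) Take an $\varepsilon$-optimal continuation $\nu\circ\mu\in\mathcal A_b$ of $(\nu,\sigma)$, and postpone $\mu$ to $\sigma_n$ as in (a). By (8) and right-continuity of $\mathbb G$, the variables $Y^\nu_{\sigma_n}$ dominate a sequence converging in $L^1$ to $\mathbb E[\Psi(\nu\circ\mu)\mid\mathcal G_\sigma]$. Since $\varepsilon$ is arbitrary, $\mathbb E(Y^\nu_{\sigma_n}-Y^\nu_\sigma)^-\to0$. Together with $\mathbb EY^\nu_{\sigma_n}\le\mathbb EY^\nu_\sigma$, this gives convergence in $L^1$.

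Apply this to the history $\nu\circ(\sigma,u)$ and use (a). For each $u\in U$ we get

$$Y^{\nu\circ(\sigma_n,u)}_{\sigma_n}\to Y_\sigma^{\nu\circ(\sigma,u)}\quad\text{in }L^1 .$$

By (a), rounding $\xi$ to a sufficiently fine finite net $U'\subset U$ changes $\mathbb EY_\tau^{\nu\circ(\tau,\xi)}$ by at most $\varepsilon$, uniformly in $(\tau,\xi)$. Locality now gives

$$\limsup_n\mathbb EO^\nu_{\sigma_n}\le\varepsilon+\lim_n\mathbb E\max_{u\in U'}Y^{\nu\circ(\sigma_n,u)}_{\sigma_n}\le\varepsilon+\mathbb EO^\nu_\sigma .\qquad∎$$

Next, let $\Psi_m$ be regular payoffs such that

$$\mathbb E\Psi_{m+1}(\nu)\le\mathbb E\Psi_m(\nu)\qquad\text{for all }m\ge1,\ \nu\in\mathcal A .\tag{12}$$

We require monotonicity only in expectation, since this is all that is available in Section 6. Fix a history $\nu$ and put
$$w_m(\sigma)=\mathbb EY^{\Psi_m,\nu}_\sigma,\qquad o_m(\sigma)=\mathbb EO^{\Psi_m,\nu}_\sigma .$$
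These decrease in $m$ to limits $w(\sigma)\ge o(\sigma)$.

**Lemma 5.5.** Assume (12).

(a) For every position $(\nu,\tau)$ there is $\xi\in\mathcal I_\tau$ with $\lim_m\mathbb EY_\tau^{\Psi_m,\nu\circ(\tau,\xi)}=o(\tau)$.

(b) If $w(\sigma)>-\infty$, there is $\hat\tau\in\mathcal T_\sigma$ with $o(\hat\tau)=w(\hat\tau)=w(\sigma)$.

*Proof.* (a) The inequality "$\le$" holds for every $\xi$, so we may assume $o(\tau)>-\infty$. Write $H_m(\xi)=Y_\tau^{\Psi_m,\nu\circ(\tau,\xi)}$, $O_m=O^{\Psi_m,\nu}_\tau$ and

$$\delta_m=\operatorname*{ess\,sup}_{\xi\in\mathcal I_\tau}\big(H_{m+1}(\xi)-H_m(\xi)\big).$$

This family is directed by locality. By (12), $\delta_m$ is therefore integrable and $\mathbb E\delta_m\le0$.

Since $O_{l+1}\le O_l+\delta_l$, the variables $O_l-\sum_{i=m}^{l-1}\delta_i$ decrease in $l\ge m$. Their limit $P_m$ satisfies $\mathbb EP_m\ge o(\tau)$.

Choose $\xi_l$ such that $e_l:=O_l-H_l(\xi_l)\ge0$ has mean at most $2^{-l}$. Then $H_m(\xi_l)\ge P_m-e_l$ for $l\ge m$. By (F2), take a random subsequence $\xi_{l_r}\to\xi$. Locality gives

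$$H_m(\xi_{l_r})\ge P_m-\sum_{l\ge r}e_l\qquad(r\ge m).$$

Letting $r\to\infty$ and using Lemma 5.4(a), we obtain $\mathbb EH_m(\xi)\ge o(\tau)$ for all $m$.

(b) Each $w_m$ is non-increasing in the stopping time. It is continuous along monotone sequences by Lemma 5.4(a). Locality gives

$$w_m(\rho\vee\rho')+w_m(\rho\wedge\rho')=w_m(\rho)+w_m(\rho').\tag{13}$$

It follows that $\{\rho\in\mathcal T_\sigma:w(\rho)=w(\sigma)\}$ is closed under maxima and increasing limits. By (F3) it has a largest element $\hat\tau$.

By (10), choose $\theta_m\in\mathcal T_{\hat\tau}$ with
$$w_m(\theta_m)\ge o_m(\theta_m)\ge w_m(\hat\tau)-2^{-m}.$$
For every $\rho\in\mathcal T_{\hat\tau}$, (13) yields

$$w_m(\theta_m\vee\rho)\ge w_m(\rho)-2^{-m}\ge w_{m+1}(\rho)-2^{-m}.$$

Iteration gives $w_m(\theta_m\vee\dots\vee\theta_l)\ge w(\hat\tau)-2^{1-m}$. Letting $l\to\infty$, the same bound holds at $\sup_{l\ge m}\theta_l$. It then holds at the smaller time $\limsup_l\theta_l$.

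Thus $w(\limsup_l\theta_l)=w(\sigma)$, and maximality of $\hat\tau$ forces $\theta_l\to\hat\tau$ a.s. By Lemma 5.4(b), for every $m$,

$$o_m(\hat\tau)\ge\limsup_lo_m(\theta_l)\ge\limsup_lo_l(\theta_l)\ge w(\hat\tau).\qquad∎$$

**Lemma 5.6.** There are payoffs $\Phi^m$ such that $\Phi^m(\nu)\downarrow\Phi(\nu)$ a.s. for every $\nu\in\mathcal A$, and $\Phi^m-\kappa N$ is regular for every $\kappa>0$.

*Proof.* For a non-negative lower semicontinuous function $\phi$, put
$$\phi^m(z)=m\wedge\inf_{z'}\{\phi(z')+m|z-z'|\}.$$
These functions are bounded and Lipschitz, and they increase to $\phi$. Measurability in parameters is preserved, by (F4).

Apply this to $\phi_1=\bar f+\psi-f$ and $\phi_2=\bar g+\psi-g$ in the variable $x$, and to $\phi_3=\ell-\bar\ell$ in $(t,x,u)$. Set

$$\Phi^m(\nu)=\bar\Phi(\nu)+\int_0^T(\psi-\phi_1^m)(t,X_t)\,dt+(\psi-\phi_2^m)(X_T)-\sum_{i\le m\wedge N}\phi_3^m(\tau_i,x_i,\xi_i).$$

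Then $\Phi^m\downarrow\Phi$ by monotone convergence. The remainder $\Phi^m-\bar\Phi$ is uniformly integrable over $\mathcal A$ by Assumptions 2(ii). It has the other two properties required of $R$ by Theorem 3.2. ∎

*Proof of Theorem 5.1.* Take $\Psi_m=\Phi^m-\kappa N$ and define the decreasing limit
$$Y^\nu_\sigma=\lim_mY^{\Psi_m,\nu}_\sigma .$$
It dominates $\mathbb E[\Phi_\kappa(\nu)\mid\mathcal G_\sigma]$, so it is integrable. It is local, and it satisfies the two inequalities in (10). We check Definition 4.1.

Property (iii) is immediate, and (iv) follows from (11) for $\Psi_1$. For $\nu\in\mathcal A$, Lemma 5.3(b) gives

$$\mathbb E[\Phi_\kappa(\nu)\mid\mathcal G_{\tau_l}]\le Y^{[\nu]_l}_{\tau_l}\le Y^{\Psi_1,[\nu]_l}_{\tau_l},$$

and shows that the right side is uniformly integrable. This proves (v).

For the $\xi$ of Lemma 5.5(a) we have
$$Y^{\nu\circ(\tau,\xi)}_\tau\le O^\nu_\tau\le\lim_mO^{\Psi_m,\nu}_\tau ,$$
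and both outer terms have mean $o(\tau)$. This proves (i), and also $\mathbb EO^\nu_\tau=o(\tau)$.

It remains to prove (ii). By locality, the set $\{\tau\in\mathcal T_\sigma:Y^\nu_\tau=O^\nu_\tau\}$ is closed under minima. It contains the time $\hat\tau$ of Lemma 5.5(b). So it contains times $\rho_n\le\hat\tau$ decreasing to $D=D^\nu_\sigma$, and these satisfy $o(\rho_n)=w(\rho_n)=w(\sigma)$.

Lemma 5.4(b) gives $o_m(D)\ge w(\sigma)$ for every $m$. Hence $\mathbb EO^\nu_D\ge\mathbb EY^\nu_\sigma$. On the other hand, $\mathbb E[O^\nu_\tau\mid\mathcal G_\sigma]\le Y^\nu_\sigma$ for all $\tau\in\mathcal T_\sigma$. Equality therefore holds at $\tau=D$. ∎

## 6 The critical fixed cost

At $\kappa=0$ the bound (11) on the number of impulses is lost. The function $V$ is convex and non-increasing, as a supremum of affine non-increasing functions. So

$$n^*:=-V'(0+)=\sup_{\kappa>0}\frac{V(0)-V(\kappa)}\kappa$$

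is well defined in $[0,\infty]$.

**Theorem 6.1.** Under Assumptions 1 and 2, the following are equivalent for $\kappa=0$.

(a) An optimal control exists in $\mathcal A$.

(b) Some maximising sequence $(\nu_n)$ in $\mathcal A$ has $\sup_n\mathbb EN(\nu_n)<\infty$.

(c) $n^*<\infty$.

In that case $n^*$ is the infimum of $\mathbb EN(\nu)$ over the optimal controls.

The proof adds up a sequence of nearly optimal problems, in the spirit of the proof of Simons' inequality [16].

*Proof.* Clearly (a) implies (b). If $\mathbb EN(\nu_n)\le c$ along a maximising sequence, then $V(\kappa)\ge V(0)-\kappa c$, so $n^*\le c$. Thus (b) implies (c), and every optimal control has $\mathbb EN\ge n^*$.

For the converse we use the following claim.

*If regular payoffs $\Psi_m$ satisfy (12) and $v:=\lim_m\sup_{\mathcal A}\mathbb E\Psi_m>-\infty$, then some $\nu^*\in\mathcal A$ has $\mathbb E\Psi_m(\nu^*)\ge v$ for all $m$.*

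To see this, start from $(\emptyset,0)$ and apply parts (b) and (a) of Lemma 5.5 alternately. This gives a control $\nu^*$ with
$$\mathbb EY^{\Psi_m,[\nu^*]_j}_{\tau_j^*}\ge v\qquad\text{for all }m,j .$$
By (11), $\nu^*\in\mathcal A$. Let $j\to\infty$ and use Lemma 5.3(b). The claim follows.

Applied to $\Phi^m-\kappa N$ with $\kappa>0$, the claim gives
$$\lim_m\sup_{\mathcal A}\mathbb E[\Phi^m-\kappa N]\le V(\kappa)\le V(0).$$

Now assume (c). Fix $\varepsilon>0$ and put $\kappa_i=\varepsilon2^{-i}$. By the last display, we can choose $m_i\ge i$ such that

$$\Theta_i:=\Phi^{m_i}-\kappa_iN-V(0)-\kappa_i$$

has non-positive expectation on all of $\mathcal A$. The payoffs

$$\Psi_r=\Phi^r-N+\sum_{i=1}^r\Theta_i$$

are regular and satisfy (12). Since $\Phi^m\ge\Phi$,

$$\sup_{\mathcal A}\mathbb E\Psi_r\ge(r+1)V\Big(\frac{1+\varepsilon}{r+1}\Big)-rV(0)-\varepsilon\ge V(0)-(1+\varepsilon)n^*-\varepsilon .$$

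The claim provides $\nu^*\in\mathcal A$ such that, for every $r$,

$$\mathbb E\Phi^r(\nu^*)-\mathbb EN(\nu^*)+\sum_{i=1}^r\mathbb E\Theta_i(\nu^*)\ge V(0)-(1+\varepsilon)n^*-\varepsilon .\tag{14}$$

The terms of the sum are non-positive, and (14) bounds the partial sums from below. So the terms tend to zero. But their limit is $J_0(\nu^*)-V(0)$, and hence $\nu^*$ is optimal.

Finally, drop the sum from (14) and let $r\to\infty$. This gives $\mathbb EN(\nu^*)\le(1+\varepsilon)n^*+\varepsilon$. ∎

**Corollary 6.2.** Let Assumptions 1 hold and let $(f,g,\ell)$ be any Lipschitz triple. For every $\kappa\in\mathbb R$, Problem 2.1 has a solution if and only if
$$V(\kappa)<\infty\quad\text{and}\quad V'(\kappa+)>-\infty .$$
Moreover, there is $\kappa_c\in\mathbb R$ such that $V(\kappa)=\infty$ for $\kappa<\kappa_c$, while for $\kappa>\kappa_c$ a unique verification family exists and (5) is optimal.

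*Proof.* By (3), $J_\kappa$ is finite on $\mathcal A$, so an infinite value is never attained. Also by (3), $V(\kappa)<\infty$ for $\kappa\ge C$, and $V(\kappa)=\infty$ for $\kappa<-C$. Hence $\kappa_c=\inf\{\kappa:V(\kappa)<\infty\}$ is real.

If $V(\kappa)<\infty$, then $(f,g,\ell+\kappa)$ satisfies Assumptions 2, with itself as the dominating triple. Theorem 6.1 gives the criterion at $\kappa$. Theorems 4.1 and 5.1 apply at every larger fixed cost. ∎

## 7 Applications to delay equations, and counterexamples

### 7.1 Delay equations with additive impulses

Let $Z=(t,L)$, where $L$ is a square integrable Lévy martingale. Fix a bounded càdlàg initial segment and let
$$F(t,x)=\tilde F(x_{t-},x_{(t-\delta)-}),\qquad\Gamma(t,x,u)=x+u,$$
with $\tilde F$ Lipschitz. Changing a path on an interval affects $F$ only on the closure of that interval and on its translate by $\delta$. So Assumptions 1 hold.

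The numerical example of [6] is of this type. It has $U=[-2,2]$ and minimises

$$\mathbb E\Big[X_1^2+\int_0^1X_t^2dt+0.1\sum_{i\le N}(1+\xi_i^2)\Big].$$

It satisfies neither (1) nor the Lipschitz condition on the reward. Assumptions 2 hold with the zero triple and $\ell=0.1u^2$. Theorem 5.1 with $\kappa=0.1$ gives an optimal control, with impulses at the horizon allowed. This remains true under delayed information $\mathcal G_t=\mathcal F_{(t-h)^+}$.

For an example with unbounded gains, take the scalar equation
$$dX_t=(\alpha X_t+\beta X_{t-\delta})\,dt+b(X_t,X_{t-\delta})\,dB_t ,$$
with $b$ Lipschitz. Let $g=0$, let $\ell(t,u)$ be deterministic and continuous, and let $f$ be Lipschitz with $f(x)=x+o(|x|)$ as $|x|\to\infty$.

Let $r$ solve $r'(t)=\alpha r(t)+\beta r(t-\delta)$, with $r(0)=1$ and $r=0$ on $(-\infty,0)$. Taking means in (2) gives
$$\mathbb EX^\nu_t=\mathbb EX^\emptyset_t+\mathbb E\sum_{i\le N}r(t-\tau_i)\xi_i .$$
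Put $\pi(t,u)=u\int_0^{T-t}r(s)\,ds-\ell(t,u)$. By Theorem 3.2(b), for every $\varepsilon>0$,

$$\Big|J_\kappa(\nu)-\mathbb E\sum_{i\le N}(\pi(\tau_i,\xi_i)-\kappa)\Big|\le C_\varepsilon+\varepsilon\,\mathbb EN(\nu).$$

Hence $\kappa_c=\max_{[0,T]\times U}\pi$.

### 7.2 Limits of the results

**Example 7.1 (behaviour at the critical cost).** Let $F=f=\ell=0$, $x_0=0$, $\Gamma=x+1$ and $g(x)=x+\phi(x^+)$. Then
$$V(\kappa)=\sup_{n\ge0}\{(1-\kappa)n+\phi(n)\}.$$
For $\phi(x)=\log(1+x)$, $\phi(x)=1-e^{-x}$ and $\phi=0$, we have $\kappa_c=1$. The value at $\kappa_c$ is respectively infinite, finite but not attained, and attained.

**Example 7.2 (a predictable jump in the noise).** Let $T=2$, $Z=1_{[1,2]}$, $F=3$, $x_0=-3$, $\Gamma=0$, $f=0$, $g(x)=x$ and $\ell=2-t$. Among the hypotheses of Corollary 6.2, only the continuity of $A$ fails.

The terminal state is $3$ if there is at least one impulse and all impulses precede time $1$. Otherwise it is $0$. So for $0\le\kappa<2$ the value is $2-\kappa$, and it is not attained.

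The last two examples use random data and share a construction. Let $T=3$ and $U=[0,1]$, and let $\mathbb F=\mathbb G$ be generated by a Brownian motion $B$. The state $(p,y,z)$ starts at zero. Between impulses, $p$ and $z$ are constant and
$$dy_t=p_t1_{(1,2]}(t)\,dB_t .$$
An impulse replaces $p$ by $p\vee\big(u(1-t)^+\big)$ and leaves $y$ unchanged. Thus $p$ is frozen from time $1$. From time $2$ we have $y=p_1W$, where $W=B_2-B_1$ is independent of $p_1$.

Let $\varphi$ be the standard normal density, and put

$$G=\frac{1_{\{W>1\}}}{W\varphi(W)},\qquad\lambda(y)=\operatorname{dist}\big(y,\mathbb R\setminus(1,e)\big).$$

Note that $\lambda<1$, and that $G>4$ on $\{W>1\}$. For a number $p\in(0,1]$ and a Borel function $h\ge0$ vanishing on $(-\infty,1]$, a change of variables gives

$$\mathbb E[G\,h(pW)]=\int_1^\infty h(y)\,\frac{dy}y .\tag{15}$$

**Example 7.3 (slightly expansive impulses).** Fix $\eta>0$, and let an impulse replace $z$ by
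$$\min\{(1+\eta)z+\eta\lambda(y),\,(t-2)^+G\}.$$
Take $f=\ell=0$ and $g=z$. All hypotheses of Corollary 6.2 hold, except that $\Gamma$ is only $(1+2\eta)$-Lipschitz.

Let $0<\kappa<1$. We have $0\le z_3\le G1_{\{1<p_1W<e\}}$ and $N\ge1_{\{p_1>0\}}+1_{\{z_3>0\}}$. By (15),

$$J_\kappa\le(1-\kappa)\,\mathbb P(p_1>0)-\kappa\,\mathbb P(z_3>0).$$

If $z_3=0$ a.s., then $J_\kappa\le0$. Hence $J_\kappa<1-\kappa$ for every control.

Now use the impulse $u=p>0$ at time $0$. At time $3$, on $\{\lambda(pW)>\varepsilon\}$, apply impulses until $z=G$. At most $C_{\eta,\varepsilon}(1+W^2)$ are needed, so $\mathbb EN\to1$ as $p\downarrow0$. For small $\varepsilon$, (15) gives $\mathbb Ez_3=\log\frac{e-\varepsilon}{1+\varepsilon}$.

Therefore $V(\kappa)=1-\kappa$ on $(0,1)$, and none of these values is attained.

**Example 7.4 (a state-dependent cost).** Let an impulse replace $z$ by $z+1$, so that Assumptions 1 hold. Take $f=0$, $g=2z$ and

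$$\ell=2+u-(t-2)^+\min\{\lambda(y),(G-z)^+\}.$$

This cost is bounded, uniformly Lipschitz and larger than $1$. Its constant part is cancelled by $g$. Consider the interval of those $\kappa\ge0$ for which

$$c_\kappa:=\int_1^e(\lambda(y)-\kappa)^+\frac{dy}y-\kappa>0 .$$

On $\{p_1=0\}$ the payoff is non-positive. On $\{p_1>0\}$, some impulse before time $1$ has net cost at least $p_1+\kappa$. A later impulse can be profitable only if $1\le z<G$. There are at most $G$ such impulses, and each gains at most $(\lambda(p_1W)-\kappa)^+$. By (15),

$$J_\kappa\le\mathbb E[(c_\kappa-p_1)1_{\{p_1>0\}}]<c_\kappa .$$

Conversely, use $u=p>0$ at time $0$. At time $3$, on $\{\lambda(pW)>\kappa\}$, apply $\lfloor G\rfloor-1$ impulses with $u=0$. Then $\mathbb EN\le2$ and
$$J_\kappa\ge c_\kappa-p-2\,\mathbb P(pW>1).$$

So $V(\kappa)=c_\kappa$ is approached with a bounded expected number of impulses, but it is not attained. For state-dependent costs, Assumptions 2(ii) therefore cannot be replaced by finiteness of the problem's own value.
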